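# TRACTABLE RANKING REGRESSION

Claude

*Autonomous unpublished manuscript*

Ranking regression fits Plackett-Luce scores of the form $\varphi(w^\top x)$ to observed rankings. We determine, for every link $\varphi$ and every fixed ranking length, whether this can be done in polynomial time when the data follow the model and the queries have an arbitrary distribution. Assuming that Learning with Errors (LWE) is hard, the exponential link is the only one that is efficiently learnable without a restriction on the scores. For power links, which include affine regression, we find a tight gap between statistics and computation. With $d$ features, $\tilde O(d/\varepsilon)$ rankings suffice for squared error $\varepsilon$. Polynomial-time learners need $(dB/\varepsilon)^{1-o(1)}$ rankings, where $B$ is the dynamic range of $w^\top x$, and we give a one-pass algorithm that needs $\tilde O(dB/\varepsilon)$. For every remaining link, including the sigmoid and the softplus, fitting the model is NP-hard even when the scores are bounded.

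**Additional Key Words and Phrases:** Plackett-Luce, ranking, statistical-computational gaps, Learning with Errors

## 1 INTRODUCTION

Rankings are a common form of supervision in medicine, search, and the study of consumer choice. The Plackett-Luce model [Plackett 1975] explains them by giving each item a positive score. In *ranking regression* the score is a function of the item's features, so the fitted model can rank items that it has never seen.

Yıldız et al. [2022] accelerated ranking regression by combining the Alternating Direction Method of Multipliers (ADMM) with the spectral algorithm of Maystre and Grossglauser [2015]. They considered exponential scores, affine scores, and neural networks with a sigmoid output. Only the first choice gives a convex problem. For affine scores they proved convergence to a stationary point under several conditions, and they left the complexity of reaching convergence open.

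Non-convexity alone does not tell us whether fast and accurate regression is possible. When scores are observed directly with noise, a norm-bounded model can be learned efficiently under any monotone Lipschitz link [Kakade et al. 2011]. We ask which links remain tractable when only rankings are observed, and how many rankings a fast algorithm needs.

We answer both questions. The central step is a construction of polynomial indices under which all $K!$ ranking probabilities have almost no low-frequency content (Lemma 3.2). Such rankings can be generated from LWE samples, and we control the error of this simulation sharply enough to match our algorithm. Our contributions are as follows.

- We classify all links by their complexity (Theorem 3.1 and Table 1).
- For affine and other power links, we show that polynomial time costs a factor of essentially $B$ in the number of rankings (Theorem 3.4). The bound holds for every fixed ranking length and every form of predictor, including deep networks.
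- We attain this bound in one pass over the data, with $O(d^2)$ operations per ranking (Theorem 3.5).
- We show that every link other than an exponential or a power is NP-hard to fit to data generated by the model itself (Theorem 3.7).

**Table 1.** Rankings needed for squared error $\varepsilon$. The first row is classical. The polynomial-time entry of the second row assumes LWE and polynomially related $d$, $B$ and $1/\varepsilon$.

| Link | Unlimited time | Polynomial time |
|---|---|---|
| Exponential | $\tilde O(d/\varepsilon)$ | $\tilde O(d/\varepsilon)$ |
| Power, including affine | $\tilde O(d/\varepsilon)$ | $(dB/\varepsilon)^{1\pm o(1)}$ |
| Any other | not studied here | no proper learner unless RP = NP |

Sec. 2 reviews earlier work and our hardness assumption. Sec. 3 states the results, and Sec. 4 concludes. The proofs are in the appendices.

## 2 RELATED WORK AND TECHNICAL PRELIMINARY

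### 2.1 Related Work

**Ranking Regression.** Statistical guarantees for ranking with features mostly concern the exponential link [Saha and Rajkumar 2018; Liu et al. 2026] or Gaussian features [Kadioglu et al. 2021]; Fang et al. [2026] give a survey. Affine scores also describe teams whose strength is the sum of their members' strengths [Huang et al. 2006]. Power links arise from multiplicative utility noise [Fosgerau and Bierlaire 2009]. Skaperdas [1996] singled out exponentials and powers through invariance axioms. We reach the same two families through computational complexity.

**Computational Limits.** Khetan and Oh [2016] trade time for accuracy within a family of Plackett-Luce estimators. Carpentier and Verzelen [2025] discuss computational questions for permutation-based ranking. Training a single sigmoid unit on arbitrary data is NP-hard [Šíma 2002]. Our data, in contrast, follow the model exactly. We know of no earlier classification of links, and of no earlier statistical-computational gap for Plackett-Luce regression.

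**Reductions from LWE.** Bruna et al. [2021] introduced continuous LWE, and Gupte et al. [2022] derived it from LWE. This line of work gives hardness for periodic neurons [Song et al. 2021] and noisy halfspaces [Diakonikolas et al. 2022; Tiegel 2023]. We borrow three ideas from it: lifting modular samples to a nearly Gaussian distribution, mixing several periods, and using monomials as features. Vanishing moments are a standard source of statistical query bounds [Diakonikolas et al. 2017], and Diakonikolas et al. [2020] obtain them from rotations of the plane. Our construction must cancel the moments of $K!$ nonlinear functions at once, with almost no loss in degree. Our reduction needs only polynomial hardness of LWE.

**Online Learning.** Our algorithm uses the update and the potential argument of the online Newton method [Hazan et al. 2007]. What is new is a search direction for which that argument applies to the non-convex power models.

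### 2.2 Technical Preliminary

*2.2.1 The Plackett-Luce Model.* Given scores $\pi_1,\dots,\pi_K>0$, a ranking $\sigma$ has probability

$$\mathbf P(\sigma\mid\pi)=\prod_{j=1}^{K-1}\frac{\pi_{\sigma(j)}}{\pi_{\sigma(j)}+\dots+\pi_{\sigma(K)}}. \tag{1}$$

Under (1), item $i$ is ranked above item $j$ with probability $\pi_i/(\pi_i+\pi_j)$. We write $\operatorname{sig}(t)=1/(1+e^{-t})$.

*2.2.2 Learning with Errors.* Let $q$ be the smallest prime with $q\ge n^3$. Let $\chi$ be a centered Gaussian of variance $n$, rounded to the nearest integer and conditioned on $[-n,n]$. An *LWE sample* with secret $s$ is a pair $(a,b)$, where $a$ is uniform on $\mathbb Z_q^n$ and $b=\langle a,s\rangle+e \bmod q$ for an independent $e\sim\chi$.

**Assumption 2.1.** *Let $s\sim\chi^n$. No family of polynomial-size circuits distinguishes polynomially many LWE samples from uniform pairs with advantage $1/\mathrm{poly}(n)$ for all large $n$.*

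This is the standard normal form of LWE [Applebaum et al. 2009]. It follows from the worst-case hardness, for quantum circuits, of approximating lattice problems within polynomial factors [Regev 2009]. It implies RP $\ne$ NP.

## 3 TRACTABLE RANKING REGRESSION

### 3.1 Problem Formulation and Classification

A *link* is a strictly monotone, locally Lipschitz function $\varphi:I\to(0,\infty)$ on an open interval $I$. We set $\psi=\log\varphi$. An item has a rational feature vector $x\in\mathbb R^d$ whose last coordinate is $1$. Its *index* is $w^\top x$ and its score is $\varphi(w^\top x)$.

A link is *exponential* if $\varphi(t)=Ce^{\lambda t}$, and it is a *power* if $\varphi(t)=C|t-t_*|^\alpha$. We take these links on their natural domains. After changing $w$, they become $e^t$ on $\mathbb R$ and $t^\alpha$ on $(0,\infty)$. Affine regression is the case $\alpha=1$.

Fix $K\ge2$. An *instance* consists of a distribution over queries $A=(x_1,\dots,x_K)$ and a parameter $w^*$ under which all indices lie in $I$. A known number $R\ge2$ bounds the Euclidean norms of $w^*$ and of all feature vectors. The instance has *range $B$* if all true indices lie in $[1,B]$. The learner observes $m$ independent queries, each with one ranking drawn from (1).

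A parameter $w$ predicts

$$p_w(x,x')=\frac{\varphi(w^\top x)}{\varphi(w^\top x)+\varphi(w^\top x')},$$

with the convention $p_w=1/2$ if either index is outside $I$. The *risk* of a predictor $\hat p$ is

$$\mathbb E\big(\hat p_{ij}(A)-p_{w^*}(x_i,x_j)\big)^2,$$

where $A$ is a fresh query and $(i,j)$ is a uniformly random pair of distinct positions. A *proper* learner returns a parameter $w$. An *improper* learner may return any circuit with values in $[0,1]$.

A link is *efficiently learnable* if a proper learner attains expected risk at most $\varepsilon$ on every instance, in time polynomial in $d$, $1/\varepsilon$, $\log R$ and the bit length of the features. It is efficiently learnable *at bounded range* if, for each compact $J\subset I$, such a learner exists for the instances whose true indices lie in $J$.

**Theorem 3.1.** *Under Assumption 2.1, the following hold for every $K\ge2$.*

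1. *A link is efficiently learnable if and only if it is exponential.*
2. *A link is efficiently learnable at bounded range if and only if it is exponential or a power.*

We derive this theorem in Sec. 3.4 from the quantitative results below.

### 3.2 Key Technical Result: Hiding an LWE Secret in Rankings

In this section we assume that $[1,\infty)\subset I$, that $\psi$ is smooth there, and that

$$\sup_{t\ge1}\ t^j|\psi^{(j)}(t)|<\infty\quad\text{for every }j\ge1. \tag{2}$$

All powers, the sigmoid and the softplus satisfy (2). The exponential does not.

Let $r=2^K$, let $k$ be a positive multiple of $r$, and let $\kappa=k+r+1$. Constants may depend on $\varphi$, $K$ and $k$. We normalize Fourier transforms so that $f(u)=\int\hat f(\xi)e^{i\langle\xi,u\rangle}d\xi$.

**Lemma 3.2.** *There are polynomials $S_1,\dots,S_K$ on $\mathbb R^{2r}$ of degree $2\kappa$, with $S_1\ne S_2$ and $1\le S_j(u)\le3(1+\|u\|^2)^\kappa$, such that the functions*

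$$f_\sigma(u)=\mathbf P\big(\sigma\mid\varphi(S_1(u)),\dots,\varphi(S_K(u))\big)-\frac1{K!}$$

*are integrable and satisfy*

$$\sum_\sigma\int(1+\|\xi\|)\,|\hat f_\sigma(\xi)|\,d\xi\le\frac1{2K!},\qquad |\hat f_\sigma(\xi)|=O(\|\xi\|^k). \tag{3}$$

The proof is in Appendix A. We now let $u$ depend on a secret. For an integer $\Gamma$ with $n^2\le\Gamma\le\mathrm{poly}(n)$, set

$$\tau=(n/\Gamma)^\kappa,\qquad W=q\Gamma^\kappa.$$

Let $X$ be an $n\times2r$ matrix with independent entries. Each entry is a sum of $(\Gamma W)^2$ independent uniform signs, conditioned to have absolute value at most $n\Gamma W$. Put $u=X^\top s/W$. Let $\mathcal P_s$ be the law of $(X,\sigma)$ when $\sigma$ is drawn from (1) with scores $\varphi(S_j(u))$, and let $p_{ij}$ be the corresponding pairwise probabilities.

**Lemma 3.3.** *For all large $n$, there are a set $G\subset[-n,n]^n$ with $\chi^n(G)\ge\tau/2$ and a randomized circuit of polynomial size, mapping a pair $(a,b)$ to a pair $(X,\sigma)$, with the following properties.*

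1. *On an LWE sample with secret $s\in G$, the output is within total variation $2^{-n}$ of a law $\mathcal P'_s$ with $\mathrm{KL}(\mathcal P'_s\|\mathcal P_s)=O(\tau^2)$.*
2. *On a uniform pair, the output is within $2^{-n}$ of a law under which $\sigma$ is uniform and independent of $X$.*
3. *For $s\in G$, we always have $\|u\|_\infty\le n^3\Gamma$. Moreover, $\mathbb E(2p_{ij}-1)^2\ge\Delta:=c\,(n^2\Gamma)^{-2r}$ for a constant $c>0$, where the expectation is over $X$ and $(i,j)$.*

The proof is in Appendix B. The simulation is faithful for about $\tau^{-2}=(\Gamma/n)^{2\kappa}$ observations, while the indices have range $O((n^3\Gamma)^{2\kappa})$. These two powers of $\Gamma$ agree, which makes the following bound tight.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds and that $\varphi$ satisfies (2). Fix $K\ge2$ and positive constants $\gamma_1,\gamma_2,\gamma_3,\eta$. Let $d=\lceil N^{\gamma_1}\rceil$, $B=N^{\gamma_2}$ and $\varepsilon=N^{-\gamma_3}$. There is a constant $C$ for which the following holds. No learner, proper or improper, that runs in time $\mathrm{poly}(N)$ and uses*

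$$m\le N^{-\eta}\,\frac{dB}{\varepsilon}$$

*observations attains expected risk at most $\varepsilon$, for all large $N$, on all instances with dimension $d$, range $B$, integer features and $R\le N^C$.*

The proof is in Appendix C. The learner is allowed time polynomial in $B$ and $R$ themselves. In the hard instances, the scores within each query differ by a constant factor, so lopsided comparisons play no role.

### 3.3 A Matching Algorithm for Affine and Power Regression

Let $\varphi(t)=t^\alpha$ and $\bar\alpha=\max\{|\alpha|,1/|\alpha|\}$. Consider a comparison with outcome $y$ and current indices $t,t'>0$. Its log-likelihood has gradient $\alpha(y-p_w)(x/t-x'/t')$. Algorithm 1 multiplies this gradient by $tt'/(|\alpha|(t+t'))$. The component of the result along $w^*-w$ has nonnegative mean, and its second moment is at most $O(B)$ times that mean.

**Algorithm 1.** Reweighted Online Newton Regression

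1. Set $w\leftarrow0$, $V\leftarrow R^{-2}\mathrm{Id}$ and $\beta\leftarrow6\bar\alpha B$.
2. For each observation:
   - Record $w$ and choose a uniformly random ordered pair $(x,x')$ from the query.
   - Set $y=1$ if $x$ is ranked above $x'$, and $y=0$ otherwise. Set $t=w^\top x$ and $t'=w^\top x'$.
   - If $t\le0$, set $g=x/(1-t)$. Otherwise, if $t'\le0$, set $g=x'/(1-t')$. Otherwise set
   $$g=\operatorname{sgn}(\alpha)\,\big(y-p_w(x,x')\big)\,\frac{t'x-tx'}{t+t'}.$$
   - Update $V\leftarrow V+gg^\top$, and then $w\leftarrow w+\beta V^{-1}g$.
3. Return one of the recorded parameters, chosen uniformly at random.

**Theorem 3.5.** *On every instance with range $B$, Algorithm 1 has expected risk at most*

$$\frac{25\,\bar\alpha^2\,dB\log(1+mR^4)}{m}.$$

*It uses $O(d^2)$ arithmetic operations and two evaluations of $\varphi$ per observation.*

The proof is in Appendix D. The next two bounds follow from standard arguments, which we give in Appendix E.

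**Proposition 3.6.** *For a power link, least squares over $w$ has expected risk $O(d\log m/m)$ at every range. For the exponential link, maximum likelihood runs in polynomial time and has expected risk $O(d\log(mR)/m)$.*

The factor $B$ in Theorem 3.5 is therefore a purely computational cost. In particular, under Assumption 2.1, no polynomial-time initialization and stopping rule can make the affine ADMM method of Yıldız et al. [2022] attain the rate $\tilde O(d/m)$ on all instances.

### 3.4 Hardness for All Other Links

A comparison probability determines a ratio of two scores. For exponentials and powers, fixing this ratio imposes an affine constraint on the two indices. For every other link, some such constraint is curved, and we use the curvature to encode a Boolean variable.

**Theorem 3.7.** *Fix $K\ge2$ and a link that is neither exponential nor a power. Unless RP = NP, this link is not efficiently learnable at bounded range. The conclusion holds even if the learner may return a link of its own choice together with $w$.*

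The proof is in Appendix F. Some restriction on the predictor is necessary here: the link $\exp(t+t^3)$ can be learned improperly by applying the exponential link to cubic features. For the sigmoid and the softplus, Theorem 3.4 also excludes efficient improper learners when the range is unrestricted.

*Proof of Theorem 3.1.* Exponential links are efficiently learnable by Proposition 3.6. Power links are efficiently learnable at bounded range by Theorem 3.5, after rescaling $w^*$. An efficient learner for a power link at all ranges would contradict Theorem 3.4 with $\gamma_1=\gamma_3=\eta=1$ and $\gamma_2$ sufficiently large. Theorem 3.7 covers all other links. ∎

## 4 CONCLUSION

The choice of link determines the complexity of ranking regression. Exponential scores can be learned quickly at the parametric rate. Affine and power scores can be learned quickly, but the number of rankings must then grow linearly with the range. All other links are intractable in the worst case.

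Our LWE bound treats $K$ as a constant and $\varepsilon$ as polynomially small. It would be interesting to know what happens for growing $K$ or constant $\varepsilon$. Another direction is to identify natural query distributions on which spectral methods avoid the factor $B$.

## APPENDICES

## A PROOF OF LEMMA 3.2

**Construction.** Identify $\mathbb R^{2r}$ with $\mathbb C^r$, and index the coordinates $z_v=\rho_ve^{i\theta_v}$ by sign vectors $v\in\{\pm1\}^K$. Define

$$P_j(u)=\operatorname{Re}\Big(\prod_{v:v_j=1}z_v^{k/r}\prod_{v:v_j=-1}\bar z_v^{\,k/r}\Big)=\Big(\prod_v\rho_v\Big)^{k/r}\cos\Theta_j,\qquad\Theta_j=\frac kr\sum_vv_j\theta_v.$$

Each $P_j$ is a real polynomial of degree $k$, and $P_1\ne P_2$. Put $Q=(1+\|u\|^2)^\kappa$ and $S_j=2Q+\delta P_j$, where $\delta\in(0,1]$ is chosen below. Since $|P_j|\le Q$, we have $Q\le S_j\le3Q$.

**The first bound in (3).** Let

$$g_j=\psi(S_j)-\psi(2Q)=\delta P_j\int_0^1\psi'(2Q+t\delta P_j)\,dt.$$

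The polynomial $2Q+t\delta P_j$ is at least $Q$, and each of its partial derivatives is $O(Q)$. By (2) and the chain rule, $\psi'(2Q+t\delta P_j)$ and each of its partial derivatives are $O(1/Q)$. Hence $g_j$ and its partial derivatives of any fixed order are

$$O\big(\delta(1+\|u\|)^{k-2\kappa}\big)=O\big(\delta(1+\|u\|)^{-k-2r-2}\big). \tag{4}$$

They are integrable, so $|\hat g_j(\xi)|=O(\delta(1+\|\xi\|)^{-2r-2})$. Thus $\|g_j\|_*=O(\delta)$, where $\|g\|_*=\int(1+\|\xi\|)|\hat g|$. This norm is complete and submultiplicative, and it dominates the supremum norm.

The probabilities (1) are invariant under a common scaling of the scores. Therefore $f_\sigma=F_\sigma(g_1,\dots,g_K)$, where $F_\sigma$ is real analytic and $F_\sigma(0)=0$. For small $\delta$, the power series of $F_\sigma$ converges in $\|\cdot\|_*$ and gives $\|f_\sigma\|_*=O(\delta)$. We fix $\delta$ so that the first bound in (3) holds.

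**The second bound in (3).** The function $f_\sigma$ also obeys (4), so $\int(1+\|u\|)^k|f_\sigma|<\infty$. We show that its moments of degree less than $k$ vanish.

Fix the moduli $\rho_v$. Then $f_\sigma=H(\Theta_1,\dots,\Theta_K)$ for a smooth function $H$ on the $K$-torus, with an absolutely convergent expansion $H=\sum_{l\in\mathbb Z^K}H_le^{i\langle l,\Theta\rangle}$. When the $\Theta_j$ are independent and uniform, the $K$ scores are i.i.d. All rankings then have the same average probability, so $H_0=0$.

For $l\ne0$, we have $e^{i\langle l,\Theta\rangle}=e^{i\langle\omega,\theta\rangle}$ with $\omega_v=(k/r)\langle l,v\rangle$. Choosing $j$ with $l_j\ne0$ gives

$$\|\omega\|_1\ge\Big|\sum_vv_j\omega_v\Big|=k|l_j|\ge k.$$

A monomial in $z,\bar z$ of degree less than $k$ is a multiple of $e^{i\langle\omega',\theta\rangle}$ with $\|\omega'\|_1<k$. Its product with $f_\sigma$ therefore integrates to zero over $\theta$. Integrating over the moduli shows that the moments vanish. Taylor's theorem for $e^{-i\langle\xi,u\rangle}$ now gives $|\hat f_\sigma(\xi)|\le\|\xi\|^k\int\|u\|^k|f_\sigma|$. ∎

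## B PROOF OF LEMMA 3.3

For $s\in[-n,n]^n$, the bound $\|u\|_\infty\le n^3\Gamma$ follows from the definitions. By Hoeffding's inequality, the conditioning of an entry of $X$ removes probability at most $2e^{-n^2/2}$.

**Finitely many frequencies.** Consider the band $n/\Gamma\le\|\xi\|_\infty\le\Gamma^\kappa$. By (3), the integral of $|\hat f_\sigma|$ outside the band is

$$O\big((n/\Gamma)^{k+2r}+\Gamma^{-\kappa}\big)=O(\tau).$$

Partition the band into $\mathrm{poly}(n)$ cells of $\ell_1$-diameter at most $\tau/(n^3\Gamma)$. Choose a point $\xi$ in each cell, and let $c_{\sigma,\xi}$ be the integral of $\hat f_\sigma$ over that cell. Then

$$\tilde f_\sigma(u):=\operatorname{Re}\sum_\xi c_{\sigma,\xi}e^{i\langle\xi,u\rangle}=f_\sigma(u)+O(\tau)\quad\text{whenever }\|u\|_\infty\le n^3\Gamma. \tag{5}$$

Since $\sum_\sigma f_\sigma=0$, we have $\sum_\sigma c_{\sigma,\xi}=0$ for each $\xi$. Also $Z:=\sum_{\sigma,\xi}|c_{\sigma,\xi}|\le1/(2K!)$. Define a distribution on the chosen frequencies by $\nu(\xi)=\sum_\sigma|c_{\sigma,\xi}|/Z$.

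**A reference experiment.** Let $M=\lfloor q/2\rfloor$, and let $F(t)=\sum_{|l|<M}(1-|l|/M)e^{ilt}\ge0$ be the Fejér kernel. Draw $\xi\sim\nu$ and $X$ independently. For each row $X_j$, independently draw $a_j\in\mathbb Z_q$ with probability

$$\frac1qF\Big(\frac{2\pi a_j}q-\frac{\langle\xi,X_j\rangle}W\Big). \tag{6}$$

Orthogonality of the characters of $\mathbb Z_q$ shows that these probabilities sum to one. For integer $s\in[-n,n]^n$, it also gives

$$\mathbb E\big[e^{2\pi i\langle a,s\rangle/q}\mid\xi,X\big]=e^{i\langle\xi,u\rangle}\prod_{j=1}^n\Big(1-\frac{|s_j|}M\Big). \tag{7}$$

We claim that $a$ is nearly uniform given $\xi$. For $0<|l|<M$, the number $t=|l|\,\|\xi\|_\infty/W$ lies in $[n/(\Gamma W),1/2]$. The entries of $X_j$ are independent, so

$$\big|\mathbb E\,e^{il\langle\xi,X_j\rangle/W}\big|\le(\cos t)^{(\Gamma W)^2}+O(e^{-n^2/2})=O(e^{-n^2/2}).$$

Averaging (6) over $X_j$ shows that, given $\xi$, the vector $a$ is within total variation $O(nqe^{-n^2/2})$ of uniform.

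**The set $G$.** Let

$$\lambda(s)=\mathbb E_{e\sim\chi}\big[\cos(2\pi e/q)\big]\prod_j(1-|s_j|/M).$$

For large $n$, we have $\lambda(s)\in[1/2,1]$ for every secret, and $s\ne0$ with probability at least $1/2$. By the pigeonhole principle, there is a $\lambda\in[1/2,1]$ such that the set $G$ of nonzero secrets with $|\lambda(s)-\lambda|\le\tau$ has probability at least $\tau/2$.

**The circuit.** On input $(a,b)$, draw $\xi\sim\nu$. Draw each row $X_j$ from its conditional law given $(\xi,a_j)$ in the reference experiment. Then draw $\sigma$ with probability

$$\frac1{K!}+\frac{\operatorname{Re}\big(c_{\sigma,\xi}\,e^{2\pi ib/q}\big)}{\lambda\,\nu(\xi)}. \tag{8}$$

These numbers sum to one. They are nonnegative because $|c_{\sigma,\xi}|/(\lambda\nu(\xi))\le2Z\le1/K!$. Each draw uses a table of polynomial size, since a row has only $2r$ entries. We hard-wire the tables to $n^2$ bits of precision.

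If $(a,b)$ is uniform, averaging (8) over $b$ gives $1/K!$. This proves property 2.

Now let $(a,b)$ be an LWE sample with $s\in G$. Up to total variation $e^{-\Omega(n^2)}$, the triple $(\xi,X,a)$ has its reference law. Let $\mathcal P_s'$ be the output law when it has exactly that law. Then $X$ has the correct marginal. By (7), (8) and the symmetry of $\chi$,

$$\mathcal P_s'(\sigma\mid X)=\frac1{K!}+\frac{\lambda(s)}\lambda\tilde f_\sigma(u)=\mathcal P_s(\sigma\mid X)+O(\tau),$$

where the last step uses (5). By (3), $\mathcal P_s(\sigma\mid X)\ge1/(2K!)$. Bounding the KL divergence by the chi-squared divergence proves property 1.

**The signal.** Since $S_1\ne S_2$ and $\varphi$ is strictly monotone, there is a fixed cube in $\mathbb R^{2r}$ on which $|2p_{12}-1|$ is bounded below by a positive constant. Before conditioning, the coordinates of $u$ are independent, centered, and have variance $\Gamma^2\|s\|^2$, where $1\le\|s\|\le n^2$.

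By the Berry-Esseen theorem, the distribution function of each coordinate is within $O(1/(\Gamma W))$ of the Gaussian one. Since $W\ge n^3$, each coordinate falls in its side of the cube with probability $\Omega(1/(n^2\Gamma))$. The conditioning changes this by an exponentially small amount. Property 3 follows. ∎

## C PROOF OF THEOREM 3.4

**Parameters.** Decreasing $\eta$ strengthens the claim, so assume $\eta\le\min\{\gamma_1,\gamma_3\}$. Choose $k$ so that $\kappa>8r$ and $\gamma_2r/\kappa\le\eta/3$. By Lemmas 3.2 and 3.3, all values $S_j(u)$ lie in $[1,C_0(n^3\Gamma)^{2\kappa}]$ for a constant $C_0$. Set

$$N=n^E,\qquad\Gamma=\big\lfloor(B/C_0)^{1/(2\kappa)}/n^3\big\rfloor.$$

We take the constant integer $E$ so large that $n^{10\kappa}\le N^{\eta/3}$ and $\Gamma\ge n^2$ for large $n$. Then $S_j(u)\in[1,B]$, and

$$B\tau^2=O(n^{8\kappa}),\qquad 1/\Delta=O(B^{r/\kappa})=O(N^{\eta/3}),\qquad\tau=o(\Delta). \tag{9}$$

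The last relation holds because $\tau\le\Gamma^{-\kappa/2}$ and $\Delta\ge c\,\Gamma^{-4r}$.

**One block.** Let $\operatorname{mon}(X)$ list the monomials of degree at most $2\kappa$ in the entries of $X$. A block has $K$ groups of coordinates. Item $j$ has $\operatorname{mon}(X)$ in group $j$ and zeros in the other groups. Group $j$ of the parameter holds the coefficients of the polynomial $X\mapsto S_j(X^\top s/W)$.

Item $j$ then has index exactly $S_j(u)$, and its features do not depend on $s$. The block has dimension $d_0=O(n^{2\kappa})$. Its features are integers, and all norms are $\mathrm{poly}(n)$.

**The instance.** Let $D=\lfloor(d-1)/d_0\rfloor$ and $\rho=64\varepsilon/\Delta$. For large $n$, we have $\rho\le1$ and $D\ge d/(2d_0)$. Take $D$ blocks on disjoint coordinates, with secrets $s^1,\dots,s^D\in G$. The unused coordinates and the intercept have weight zero.

A query comes from each block with probability $\rho/D$. With the remaining probability, it consists of $K$ copies of the first item of the first block at $X=0$, whose index is $2$. This is an exact instance with range $B$ and $R=\mathrm{poly}(N)$.

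Suppose that a learner as in the theorem exists. Draw the secrets independently from $\chi^n$ conditioned on $G$. By averaging, there are a block, which we call the *target*, and values of the other $D-1$ secrets such that the expected risk on the target block is at most $\varepsilon/\rho=\Delta/64$. This expectation includes the target's secret. We hard-wire the target and the other secrets.

**The distinguisher.** Given pairs $(a,b)$, generate $m$ observations. For the target block, use the circuit of Lemma 3.3 on a fresh pair each time. For the other blocks, use their known secrets. This needs only tables of polynomial size, because $u$ takes polynomially many values.

Run the learner within its time bound to obtain $\hat p$, and put $\hat h=2\hat p-1$. Then simulate $\lceil n/\Delta^2\rceil$ fresh observations from the target block. In each, choose a random pair $(i,j)$, and set $Y=1$ if $i$ is ranked above $j$ and $Y=-1$ otherwise. Accept if the average of $Y\hat h_{ij}$ is at least $\Delta/8$.

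If the input pairs are uniform, property 2 and Hoeffding's inequality bound the acceptance probability by $e^{-\Omega(n)}$.

Suppose instead that they are LWE samples, and condition on $s\in G$. By property 1 and (9), up to an exponentially small error in total variation, the simulated training set has KL divergence

$$O\Big(\frac{m\rho\tau^2}D\Big)=O\Big(N^{-\eta}\,\frac{B\tau^2d_0}\Delta\Big)=O(N^{-\eta/3})$$

from a true training set. By the inequalities of Pinsker and Markov, the risk on the target block is at most $\Delta/16$ with probability at least $3/4-o(1)$.

On that event, writing $h=2p_{ij}-1$, we have $\mathbb E(\hat h-h)^2\le\Delta/4\le\mathbb Eh^2/4$. The Cauchy-Schwarz inequality gives $\mathbb E[h\hat h]\ge\mathbb Eh^2/2\ge\Delta/2$. Under the simulated law, $Y\hat h$ therefore has mean at least $\Delta/2-O(\tau)\ge\Delta/4$. The test then accepts with probability $1-e^{-\Omega(n)}$.

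Since $\chi^n(G)\ge\tau/2$, the advantage is at least $\tau/4=1/\mathrm{poly}(n)$ for all large $n$. This contradicts Assumption 2.1. ∎

## D PROOF OF THEOREM 3.5

Fix a round, and condition on the current parameter $w$ and the pair $(x,x')$. Write $p=p_w(x,x')$, $p^*=p_{w^*}(x,x')$ and $Z=\langle g,w^*-w\rangle$. We first show that

$$\mathbb EZ\ge\frac{(p-p^*)^2}{4\bar\alpha},\qquad\mathbb EZ^2\le\beta\,\mathbb EZ. \tag{10}$$

Let $t_*,t_*'\in[1,B]$ be the true indices. If $t\le0$, then $Z=(t_*-t)/(1-t)\in[1,B]$, and (10) holds. The case $t'\le0$ is the same.

Otherwise, put $z=t/(t+t')$, $\omega=t_*+t_*'$ and $z^*=t_*/\omega$. Since $\langle g,w\rangle=0$, we have $Z=\operatorname{sgn}(\alpha)(y-p)\,\omega(z^*-z)$. Moreover, $\operatorname{logit}p=\alpha\operatorname{logit}z$, and likewise for $p^*$ and $z^*$. Hence

$$\mathbb EZ=\omega|z^*-z|\,|p^*-p|,\qquad\mathbb EZ^2=\omega^2(z^*-z)^2\big[p^*(1-p^*)+(p^*-p)^2\big].$$

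The inequality $\operatorname{sig}'(\theta+h)\ge e^{-|h|}\operatorname{sig}'(\theta)$, together with $\operatorname{sig}'\le1$, implies

$$\tfrac12\operatorname{sig}'(\theta)\min\{1,|h|\}\le|\operatorname{sig}(\theta+h)-\operatorname{sig}(\theta)|\le\min\{1,|h|\}. \tag{11}$$

Let $\mu=\min\{1,|\operatorname{logit}z-\operatorname{logit}z^*|\}$. Note that $\omega z^*(1-z^*)=t_*t_*'/(t_*+t_*')\ge1/2$. Applying (11) to both $z$ and $p$ gives

$$\omega|z^*-z|\ge\frac\mu4\ge\frac{|p^*-p|}{4\bar\alpha},\qquad p^*(1-p^*)|z^*-z|\le p^*(1-p^*)\mu\le2\bar\alpha|p^*-p|.$$

The first chain proves the first part of (10). The second gives $\mathbb EZ^2\le\omega(2\bar\alpha+1)\mathbb EZ\le6\bar\alpha B\,\mathbb EZ$, which proves the second part.

Now index the rounds by $\ell$, and let $V_\ell$ be the matrix after its update in round $\ell$. Expanding the square gives

$$\|w_{\ell+1}-w^*\|_{V_\ell}^2=\|w_\ell-w^*\|_{V_{\ell-1}}^2+Z_\ell^2-2\beta Z_\ell+\beta^2g_\ell^\top V_\ell^{-1}g_\ell. \tag{12}$$

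We have $g_\ell^\top V_\ell^{-1}g_\ell=1-\det V_{\ell-1}/\det V_\ell\le\log(\det V_\ell/\det V_{\ell-1})$ and $\|g_\ell\|\le R$. These terms therefore sum to at most $d\log(1+mR^4)$. Also $\|w^*\|_{V_0}\le1$. Summing (12) and using (10),

$$\frac\beta{4\bar\alpha}\sum_{\ell=1}^m\mathbb E(p_\ell-p_\ell^*)^2\le1+\beta^2d\log(1+mR^4).$$

The pair in round $\ell$ is independent of $w_\ell$, so the $\ell$-th summand is the expected risk of $w_\ell$. Substituting $\beta=6\bar\alpha B$ proves the risk bound.

The Sherman-Morrison formula maintains $V^{-1}$ in $O(d^2)$ operations. Finite precision causes no difficulty, because (10) holds at every $w$ and all terms of (12) are polynomially bounded. Rounding $w_\ell$ and $g_\ell$ to $O(\log(mdBR))$ bits changes the sum by a negligible amount. ∎

## E PROOF OF PROPOSITION 3.6

Keep one random comparison from each ranking.

**Power links.** Suppose that a class of $[0,1]$-valued functions contains the regression function and that its subgraphs have VC dimension $v$. Then least squares, solved to accuracy $1/m$, has expected risk $O(v\log m/m)$ [Györfi et al. 2002, Theorems 11.4 and 11.5].

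For fixed $(x,x',y)$, whether $p_w(x,x')\ge y$ depends only on the signs of $w^\top x$, $w^\top x'$ and $w^\top(x-c_yx')$, for a constant $c_y$. For $M\ge d$, any $3M$ linear forms on $\mathbb R^d$ have at most $O(M/d)^d$ sign patterns. Hence $v=O(d)$.

**The exponential link.** The negative log-likelihood is convex. Minimize it over $\|w\|\le R$ to additive accuracy $1$, which takes polynomial time. Take a $1/(mR)$-net of this ball with at most $(3mR^2)^d$ points. Each log-probability is $2R$-Lipschitz in $w$. The net point nearest to the estimate therefore has log-likelihood at least that of $w^*$ minus $3$.

For a fixed $w$ with risk $\varepsilon$, the square root of the likelihood ratio of one observation has mean at most $1-\varepsilon/2$. By Markov's inequality, $w$ has such a large likelihood with probability at most $e^{3/2-m\varepsilon/2}$. Take a union bound over the net and integrate over $\varepsilon$. Moving from the net point to the estimate changes the risk by $O(1/m)$. ∎

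## F PROOF OF THEOREM 3.7

Replacing $w$ by $-w$ and reflecting the link if necessary, we assume that both $\varphi$ and the learner's link are increasing. For $\delta>0$, let $T_\delta(t)=\psi^{-1}(\psi(t)+\delta)$, defined on an open interval $I_\delta$ that may be empty.

**Lemma F.1.** *If $\varphi$ is neither exponential nor a power, then some $T_\delta$ is not affine on $I_\delta$.*

*Proof.* Let $\zeta=\psi^{-1}$, and suppose that every $T_\delta$ is affine. Then $\zeta(v+\delta)=A(\delta)\zeta(v)+C(\delta)$ with $A(\delta)>0$, whenever $v$ and $v+\delta$ lie in $\psi(I)$.

The monotone function $\zeta$ is differentiable at some point. The identity makes it differentiable everywhere, with $\zeta'(v+\delta)=A(\delta)\zeta'(v)$. Since $\zeta$ is not constant, $\zeta'>0$ everywhere. The increments of $\log\zeta'$ depend only on the step, so $\log\zeta'$ is a measurable solution of Jensen's equation and hence affine.

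Thus $\zeta'(v)=ce^{\lambda v}$. If $\lambda=0$, then $\varphi$ is exponential. Otherwise $\zeta(v)=t_*+(c/\lambda)e^{\lambda v}$, and $\varphi$ is a power. ∎

A *test* is a pair $(t,\delta)$ with $\delta>0$ and $t=(t_0,t_1)\in I_\delta^2$. Its *target* is $\operatorname{sig}(\delta)$. Given $a=(a_0,a_1)\in\mathbb R^2$, $c\in\mathbb R$ and an increasing link, the *prediction* on the test is the probability that an item of index $\langle a,T_\delta t\rangle+c$ beats an item of index $\langle a,t\rangle+c$. Here $T_\delta$ acts on each coordinate. With the link $\varphi$ and $c=0$, both $a=(1,0)$ and $a=(0,1)$ meet every target.

**Lemma F.2.** *There are finitely many tests and an $\varepsilon_0>0$ with the following property. If*

$$\min\{|a_0|,|a_1|\}\ge|a_0+a_1|/3, \tag{13}$$

*then, for every $c$ and every increasing link, some prediction misses its target by at least $2\varepsilon_0$. This remains true after sufficiently small perturbations of the points $t$ and $T_\delta t$.*

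*Proof.* The unit vectors satisfying (13) form a compact set on which $a_0a_1\ne0$. Fix one of them, and take $T=T_\delta$ from Lemma F.1.

We claim that there are $t,t'\in I_\delta^2$ with $\langle a,t\rangle=\langle a,t'\rangle$ and $\langle a,Tt\rangle<\langle a,Tt'\rangle$. Otherwise,

$$a_0\big[T(t_0+a_1h)-T(t_0)\big]=a_1\big[T(t_1)-T(t_1-a_0h)\big]$$

whenever all arguments lie in $I_\delta$. Fixing $t_1$ shows that small increments of $T$ do not depend on the starting point. Since $T$ is continuous, it would be affine. This proves the claim.

Move $t$ slightly, and take $\delta^+$ slightly larger than $\delta$, so that

$$\langle a,t'\rangle<\langle a,t\rangle,\qquad\langle a,T_{\delta^+}t\rangle<\langle a,T_\delta t'\rangle. \tag{14}$$

If all four indices lie in the domain of the link, monotonicity makes the prediction on $(t,\delta^+)$ smaller than the prediction on $(t',\delta)$. The targets are in the opposite order, so one error is at least $(\operatorname{sig}(\delta^+)-\operatorname{sig}(\delta))/2$. If some index lies outside the domain, one prediction is $1/2$, and its error is at least $\operatorname{sig}(\delta)-1/2$.

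The inequalities (14) hold on a closed arc around $a$ and on its positive multiples, and there they survive small perturbations of the points. Finitely many such arcs cover the compact set. Finally, $a=0$ predicts $1/2$ on every test. ∎

**The reduction.** In positive one-in-three satisfiability, we are given triples $C\subset[N]$ and seek $v\in\{0,1\}^N$ with $\sum_{i\in C}v_i=1$ for every triple. This problem is NP-complete [Schaefer 1978].

Let $\Pi$ be the orthogonal projection onto the subspace of vectors whose sums over all triples are equal. It is rational and computable in polynomial time. Fix one triple $C_0$. For a variable $i$ and $t\in\mathbb R^2$, define the feature vector

$$x_i(t)=\Big(\Pi\big(t_0(\mathbf 1_{C_0}-e_i)+t_1e_i\big),\ 1\Big).$$

For a parameter $w=(v,c)$, write $\bar v=\Pi v$, and let $\Sigma$ be the common sum of $\bar v$ over the triples. Then

$$w^\top x_i(t)=(\Sigma-\bar v_i)\,t_0+\bar v_i\,t_1+c. \tag{15}$$

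To form a query, choose uniformly a variable $i$ and one of the $h$ tests $(t,\delta)$ of Lemma F.2. The query consists of $x_i(T_\delta t)$ and $K-1$ copies of $x_i(t)$.

Suppose that $v$ is a satisfying assignment, and let $w^*=(v,0)$. By (15), $x_i(t)$ has index $t_{v_i}$. The true indices thus lie in a fixed finite subset of $I$. The scores in the query are proportional to $(e^\delta,1,\dots,1)$, so we can generate the rankings without knowing $v$.

Run the learner with $\varepsilon=\varepsilon_0^2/(2KNh)$. With probability at least $3/4$, its risk is less than $4\varepsilon$. A fraction $2/K$ of the pairs in a query contain the first item. Hence, for every variable, every test has error less than $\varepsilon_0$.

Apply Lemma F.2 to the learner's output with $a=(\Sigma-\bar v_i,\bar v_i)$. It shows that $\Sigma\ne0$ and that each $\bar v_i/\Sigma$ is at distance less than $1/3$ from $\{0,1\}$. These numbers sum to exactly $1$ over every triple, so rounding them gives a satisfying assignment.

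**Precision.** The reduction uses a constant number of real numbers, namely the test points, their images and the ranking probabilities. Round them to $O(\log N)$ bits. The rounded features define an exact instance whose indices lie in a fixed compact subset of $I$. Since $\varphi$ is locally Lipschitz, the polynomially many simulated observations are within total variation $o(1)$ of observations from that instance. The true pairwise probabilities move by $o(1)$, and Lemma F.2 still applies.

The rounded values need not be known in advance. There are only polynomially many candidates, so we try them all, enforce the learner's time bound, and accept only a verified assignment. An efficient learner therefore puts an NP-complete problem in RP. ∎
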